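# What Co-Design Saves over Two-Step Input-Output and Control Configuration Selection on Random Planar Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by selecting actuators, sensors and feedback links jointly, instead of buying the cheapest devices first and wiring them afterwards. The design must remove all structurally fixed modes of a plant whose dynamic matrix is irreducible and has generic nullity $d\ge1$. Device prices are arbitrary, device positions are independent and uniform in the unit square, and every link is available at a cost equal to its length. We show that, to leading order and up to an additive $O(\sqrt d)$, the expected optimal cost in excess of the minimum device price depends on only two numbers. One is $d$. The other is the number $t$ of device exchanges that an extra budget of $\sqrt d$ can buy. Combined with a recent limit theorem for random matchings, this gives a sharp transition: if $t=d^{\gamma+o(1)}$ with $0\le\gamma\le1$, the ratio of the expected excess costs of co-design and two-step selection tends to $\sqrt{\min\{1,2-2\gamma\}}$. If the devices of each kind are equally priced and form $k$ disjoint controllable sets and $\ell$ disjoint observable sets of size $d$, with $k\ell\ge2$, the expected excess is of order $\sqrt{d/(k\ell)}$.

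## I. INTRODUCTION

A decentralized controller needs actuators, sensors and links between them. Pequito, Kar and Pappas [1] posed the problem of choosing all three at minimum total cost so that no structurally fixed modes (SFMs) remain. For irreducible plants, they reduced it to an assignment problem. They point out that the cost of a link may be the length of a cable. They also point out that the customary *two-step* procedure, which selects the devices before the links, is generally suboptimal.

In the worst case the loss is unbounded, because the cheapest devices may be far apart while slightly dearer ones are adjacent. This says little about ordinary instances, so we ask:

- **Q1** How much does co-design save on a typical layout?
- **Q2** Which features of the plant and of the prices determine the saving?

We keep the plant and the prices arbitrary, within the irreducible class, and randomize only the positions of the devices.

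### Related Work

Later work on this design problem gives algorithms and hardness results for reducible plants [2], [3], and treats resilient designs [4]. We know of no average-case comparison of the two procedures.

In our model, the wiring stage of the two-step procedure is the random matching problem of Ajtai, Komlós and Tusnády [5], whose cost is of order $\sqrt{d\log d}$. Its leading constant was recently shown to exist on the torus [6], and for the empirical-to-uniform problem on the square [7]. In these works the points to be matched are prescribed.

The closest result in which points can be chosen is due to del Barrio and Matrán [8]. They show that the logarithm disappears when a fixed fraction of the points may be discarded freely. In co-design the choice is restricted by a matroid determined by the plant, it has a price, and the surplus may be of any size. We allow all three features and obtain the leading term, not only its order. Random assignment under matroid constraints was studied in [9], for independent exponential edge costs and without geometry.

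We borrow several ideas. The matroid description of structured systems is classical [10], and Lemma 2 is a sampling argument in the style of Karger [11]. Lemma 6 is a boundary-insensitivity statement of the kind studied in [12], [13], and its proof uses a simple form of Dorronsoro's quantitative differentiation [14]. The encoding in the proof of Theorem 2 follows the idea of Kleitman and Winston [15].

Under the assumptions of Section II, the contributions of this paper are: (i) a formula for the expected co-design cost that holds uniformly over plants and prices; (ii) the limiting ratio between the two procedures, which relies on [6] and has a transition at $t=\sqrt d$; and (iii) the exact order of the cost for uniformly redundant, equally priced devices.

Section II states the problem and Section III collects the tools. Section IV presents the results, whose proofs are in the Appendix. Section V gives examples, and Section VI concludes.

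## II. PROBLEM STATEMENT

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with zero patterns $\bar A,\bar B,\bar C$. It has $n$ states $X$, a set $U$ of $p$ candidate inputs and a set $Y$ of $m$ candidate outputs. A *design* consists of $I\subset U$, $J\subset Y$ and links $F\subset I\times J$. It is *feasible* if it leaves no SFMs. This means that, for some realization of the patterns, no eigenvalue of $A+BKC$ is common to all gains $K$ supported on $F$.

Each device $e\in U\cup Y$ has a deterministic price $c(e)\ge0$ and a position $Z_e$. The following assumptions hold throughout.

- **A1** $\bar A$ is irreducible, its generic nullity is $d\ge1$, and some design is feasible.
- **A2** The $Z_e$ are independent and uniform in $\Omega=[0,1]^2$. Every link is available, at a cost equal to its Euclidean length.

For $d=0$ a single link suffices [1], so we omit that case. The co-design problem of [1] becomes
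$$\mathrm{OPT}=\min_{(I,J,F)\ \text{feasible}}\ \sum_{e\in I\cup J}c(e)+\sum_{(u,y)\in F}\|Z_u-Z_y\|.$$

The two-step procedure first fixes, without looking at the positions, a cheapest structurally controllable set $I_0$ and a cheapest structurally observable set $J_0$, both inclusion-minimal. Let $c^*$ be their total price. The procedure then adds a shortest feasible set of links, and we write $\mathrm{TS}$ for its total cost. Every feasible design pays at least $c^*$ for devices, which leads to the following problem.

**Problem.** Determine $\mathbb E\,\mathrm{OPT}-c^*$ and the ratio
$$\rho=\frac{\mathbb E\,\mathrm{OPT}-c^*}{\mathbb E\,\mathrm{TS}-c^*}.\qquad\diamond$$

## III. PRELIMINARIES AND TERMINOLOGY

Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless a subscript indicates otherwise.

### Structural Systems

The closed-loop digraph has an arc for each free entry of the plant and an arc from output to input for each link. By [16], a design is feasible if and only if

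- (a) every state lies in a strongly connected component containing a link, and
- (b) some family of disjoint cycles covers all states.

A set $I$ is structurally controllable if and only if every state is reachable from $I$ and $[A\ \ B(I)]$ has generic rank $n$ [17]. Under A1, the rank condition implies reachability. Observability is dual.

### Matroids

We use three standard facts [18].

- **M1** (Brualdi) For bases $S,S_0$ there is a bijection $\pi:S\setminus S_0\to S_0\setminus S$ such that every $S-e+\pi(e)$ is a base.
- **M2** The greedy algorithm finds a minimum-weight base. The minimum-weight bases are the bases of a matroid, and they remain minimum when a nondecreasing function is applied to the weights.
- **M3** (Edmonds) The intersection of two base polytopes is the convex hull of the common bases.

### Random Matchings

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $\Omega$, and let $\mathrm{Lip}_0$ consist of those with integral zero. For a set $S$ of devices, put $f(S)=\sum_{e\in S}f(Z_e)$. If $|I|=|J|$, Kantorovich–Rubinstein duality gives the length of a shortest perfect matching as
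$$W(I,J)=\max_{f\in\mathrm{Lip}_0}\,[f(I)-f(J)].$$
The same duality holds for transport between weighted point sets of equal mass.

Let $\xi_N(f)=\sum_{i\le N}(f(P_i)-f(P_i'))$, where all the points are independent and uniform. For real $x\ge1$ define
$$w(x)=x^{-1/2}\,\mathbb E\max_{f\in\mathrm{Lip}_0}\xi_{\lfloor x\rfloor}(f).$$
Thus $\sqrt N\,w(N)$ is the expected length of a shortest matching between two $N$-point samples. By [5],
$$w(x)\asymp\sqrt{\log 2x}.\tag{1}$$

The preprint [6] proves that the corresponding expected length on the flat unit torus is $(\kappa+o(1))\sqrt{N\log N}$ for a constant $\kappa>0$. We use this only in Corollary 1.

## IV. MAIN RESULTS

Call $(I,J)$ *admissible* if $|I|=|J|$ and
$$\begin{bmatrix}A&B(I)\\ C(J)&0\end{bmatrix}$$
is generically nonsingular. Encode a pair by the set $S(I,J)=I\cup(Y\setminus J)$.

**Proposition 1.**

1. A design is feasible if and only if $F$ contains a perfect matching of an admissible pair.
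2. The sets $S(I,J)$ of the admissible pairs are the bases of a matroid $\mathcal M$.
3. The minimal controllable sets, and likewise the minimal observable sets, are the bases of a matroid of rank $d$. Any pair of such sets is admissible, and every admissible pair contains such a pair. $\diamond$

Consequently $\mathbb E\,\mathrm{TS}=c^*+\sqrt d\,w(d)$ for every plant. Admissible pairs may have more than $d$ inputs, because the plant itself can carry a signal from a spare actuator to a spare sensor.

The next identity exchanges the choice of devices with the choice of the dual function.

**Proposition 2.** Let $\mathcal N$ be a matroid on $U\cup Y$ whose bases are bases of $\mathcal M$. Then, with both minima taken over the bases of $\mathcal N$,
$$\min_{S(I,J)}W(I,J)=\max_{f\in\mathrm{Lip}_0}\ \min_{S}\,[f(S)-f(Y)].\qquad\diamond$$

Define the *flexibility* of an instance, and an associated scale, by
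$$t=\max\Big\{\tfrac12\big(|I\triangle I_0|+|J\triangle J_0|\big):\ (I,J)\text{ admissible, of price at most }c^*+\sqrt d\Big\},$$
$$s=\big\lceil\min\{d,\ d^2/t^2\}\big\rceil,$$
with $s=d$ when $t=0$. Neither number depends on the positions.

**Theorem 1.** For every $\delta>0$ there is a constant $M_\delta$ such that, for all plants and prices satisfying A1–A2,
$$\big|\,\mathbb E\,\mathrm{OPT}-c^*-\sqrt d\,w(s)\,\big|\le\sqrt d\,\big(\delta\,w(s)+M_\delta\big).\qquad\diamond$$

In effect, co-design replaces one matching problem of size $d$ by $d/s$ problems of size $s$, in squares of side $\sqrt{s/d}$. Imbalances at larger scales are absorbed by exchanging devices.

**Corollary 1.** Under A1–A2, and uniformly over plants and prices as $d\to\infty$,
$$\mathbb E\,\mathrm{OPT}-c^*=\kappa\sqrt{d\log s}+o\big(\sqrt{d\log d}\big),\qquad \rho=\sqrt{\frac{\log s}{\log d}}+o(1).$$
In particular, if $t=d^{\gamma+o(1)}$ with $0\le\gamma\le1$, then $\rho\to\sqrt{\min\{1,2-2\gamma\}}$. $\diamond$

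So two-step selection is asymptotically optimal exactly when $t\le d^{1/2+o(1)}$.

When $t$ is of order $d$ or larger, Theorem 1 gives only the bound $O(\sqrt d)$. Redundancy can reduce the cost further.

**Theorem 2.** Assume A1–A2, and suppose that all inputs have the same price and all outputs have the same price. If there are $k$ disjoint structurally controllable sets and $\ell$ disjoint structurally observable sets, with $k\ell\ge2$, then
$$\frac{d^{3/2}}{\sqrt{8\pi pm}}\ \le\ \mathbb E\,\mathrm{OPT}-c^*\ \lesssim\ \sqrt{\frac d{k\ell}}.$$
In particular, if $p\lesssim kd$ and $m\lesssim\ell d$, then $\rho\asymp(k\ell\log 2d)^{-1/2}$. $\diamond$

## V. AN ILLUSTRATIVE EXAMPLE

As in Example 2 of [1], take a star whose hub is joined to each leaf in both directions. Let it have $d+1$ leaves without self-loops and $r$ leaves with self-loops. Its generic nullity is $d$.

### Example 1

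Put one dedicated actuator and one dedicated sensor on each of $d$ loopless leaves and on each looped leaf. Let every device have price $c>0$.

The minimal controllable set and the minimal observable set are both unique, so the two-step procedure has no choice to make. The admissible pairs are obtained by adding both devices of any collection of looped leaves. Hence $t=\min\{r,\lfloor\sqrt d/(2c)\rfloor\}$. With $r=d$, our results give:

| Device price $c$ | $t$ | Ratio $\rho$ |
|---|---|---|
| $1$ | $\asymp d^{1/2}$ | $\to1$ |
| $d^{-1/4}$ | $\asymp d^{3/4}$ | $\to1/\sqrt2$ |
| $d^{-1/2}$ | $\asymp d$ | $O(1/\sqrt{\log d})$ |

The whole saving comes from devices that contribute nothing to controllability or observability.

### Example 2

Let $r=0$, and put $k$ actuators and $\ell$ sensors, all equally priced, on each of $d$ leaves. For $k\ell\ge2$, co-design uses cable of expected length $\asymp\sqrt{d/(k\ell)}$, whereas two-step selection uses $\asymp\sqrt{d\log 2d}$. Duplicating the actuators alone already removes the logarithm.

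## VI. CONCLUSIONS AND FURTHER RESEARCH

For irreducible, structurally singular plants with uniformly random planar layouts, the limiting benefit of co-design is determined by the nullity and the flexibility alone. Below the scale $\sqrt d$, we have identified the order of the cost only for uniformly redundant, equally priced devices. A formula for arbitrary instances at that scale remains open, as does the case of positions correlated with the plant.

## APPENDIX

### Proof of Proposition 1

Treat the free entries as indeterminates. A pair $(I,J)$ is admissible exactly when some set of plant arcs leaves each vertex of $X\cup I$ once and enters each vertex of $X\cup J$ once. Adding a perfect matching of links from $J$ to $I$ gives a cycle family as in (b), and every such family arises in this way. Since $d\ge1$, the family contains a link, so (a) follows from irreducibility. This proves 1.

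For 2, a pair is admissible exactly when the state columns and the columns indexed by $S(I,J)$ form a basis of the columns of
$$\begin{bmatrix}A&B&0\\ C&0&\mathbb I_m\end{bmatrix}.$$
Contracting the state columns gives $\mathcal M$.

For 3, use row and column operations to reduce $A$ to $\mathrm{diag}(\mathbb I_{n-d},0)$. Let $B_2$ consist of the last $d$ rows of the transformed $B$, and $C_2$ of the last $d$ columns of the transformed $C$. The minimal controllable sets are the column bases of $B_2$, and the minimal observable sets are the row bases of $C_2$. If $B_2(I)$ and $C_2(J)$ are square and nonsingular, the bordered matrix has trivial kernel. Conversely, if the bordered matrix is nonsingular, both have rank $d$. $\blacksquare$

### Proof of Proposition 2

For $S=S(I,J)$ we have $f(S)-f(Y)=f(I)-f(J)$, so $W(I,J)=W(S,Y)$.

Perfect matchings between a base of $\mathcal N$ and $Y$ are the common bases of two matroids on $(U\cup Y)\times Y$: a parallel extension of $\mathcal N$ and a partition matroid. By M3, their minimum length equals the minimum cost of transporting a vector $x$ in the base polytope of $\mathcal N$ onto $Y$. By duality this is
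$$\min_x\ \max_{f\in\mathrm{Lip}_0}\Big[\sum_e x_ef(Z_e)-f(Y)\Big].$$
Both sets are convex and compact, and the objective is affine in each variable. The minimax theorem gives the claim. $\blacksquare$

### Auxiliary Lemmas

The *distance* between two bases is $|S\setminus S_0|$.

**Lemma 1.** Let $S_0$ be a minimum-weight base, and let $S$ be a base at distance $\tau\ge1$ with excess weight $g$. Then some base at distance $\tau-1$ has excess at most $g(\tau-1)/\tau$.

*Proof.* The weight changes of the $\tau$ exchanges in M1 sum to $-g$. Perform the best one. $\blacksquare$

**Lemma 2.** Suppose a matroid of rank $r$ has $k$ disjoint bases, and keep each element independently with probability $x$. The rank of the kept set stochastically dominates $\mathrm{Bin}(r,1-(1-x)^k)$.

*Proof.* Expose the bases in turn. If the current corank is $a$, the next base contains $a$ elements that are independent modulo the current span. The new corank is therefore dominated by $\mathrm{Bin}(a,1-x)$. $\blacksquare$

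**Lemma 3.** Suppose a matroid of rank $r\ge1$ has two disjoint bases, and its elements have independent uniform positions. There is a random variable $R$ with $\mathbb ER\lesssim\sqrt r$ such that, simultaneously for all $f\in\mathrm{Lip}_0$,
$$\min_{S\text{ base}}f(S)\le-\tfrac r{10}\|f\|_1+R.$$

*Proof.* Let $\psi(x)=x-x(1-x)/4$. This is an increasing bijection of $[0,1]$ with $\psi'\le5/4$, and
$$1-(1-\psi(x))^2\ge x+x(1-x)/2.$$

Fix $2\le i\le r$, and put $x=(i-1)/r$ and $\mu=rx(1-x)/12$. By Lemma 2 and the Chernoff bound, the elements in a fixed region of area at least $\psi(x)$ have rank less than $i$ with probability at most
$$\exp\Big(-r\int_x^{x+x(1-x)/2}\frac{v-x}{v(1-v)}\,dv\Big)\le e^{-\mu}.$$

Divide $\Omega$ into $b^2$ equal cells, with $b=\lceil\sqrt\mu/2\rceil$. Put $h_i=\sqrt2/b$ if every union of cells of area at least $\psi(x)$ has rank at least $i$, and $h_i=\sqrt2$ otherwise. The second case has probability at most $2^{b^2}e^{-\mu}\le4e^{-\mu/2}$, so $\mathbb Eh_i\lesssim\mu^{-1/2}$. With $h_1=\sqrt2$ and $R=\sum_i h_i$, we obtain $\mathbb ER\lesssim\sqrt r$.

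Let $\Phi$ and $q$ be the distribution and quantile functions of $f$ under the uniform measure, with $q(0)=\min f$. The cells meeting $\{f\le q(\psi(x))\}$ have area at least $\psi(x)$. Hence the $i$th smallest value of $f$ on a greedy base is at most $q(\psi(\frac{i-1}r))+h_i$. This is trivially true when $h_i=\sqrt2$. Since $q\circ\psi$ is nondecreasing,
$$\min_Sf(S)\le r\int_0^1q\circ\psi+R.$$

Finally, $\int q=0$ and
$$\int_0^1(q-q\circ\psi)=\int_{\mathbb R}\big(\psi^{-1}\circ\Phi-\Phi\big)\ge\frac15\int_{\mathbb R}\Phi(1-\Phi)=\frac1{10}\mathbb E|f(Z)-f(Z')|\ge\frac{\|f\|_1}{10},$$
where $Z,Z'$ are independent and uniform. $\blacksquare$

Let $f_j$ be the function obtained by averaging $f$ over each dyadic square of side $2^{-j}$.

**Lemma 4.** Let $\zeta(f)=\sum_{a\le N}\pm f(P_a)$, with fixed signs and independent uniform points. For $\beta>0$ and $j\ge0$,
$$\mathbb E\sup_{f\in\mathrm{Lip}_0}\big[\zeta(f_j)-\beta\|f\|_1\big]\lesssim N2^j/\beta.$$

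*Proof.* Write $f_j=\sum_{i=1}^jg_i$ with $g_i=f_i-f_{i-1}$. Then $\int g_i=0$, $\|g_i\|_\infty\le3\cdot2^{-i}$ and $\|g_i\|_1\le2\|f\|_1$.

Let $\zeta_Q$ be the centered signed count in a square $Q$ of level $i$. Then $\zeta(g_i)=\sum_Q\zeta_Qg_i(Q)$ and $\mathbb E\sum_Q\zeta_Q^2\le N$. Using $|\zeta_Q|\le\alpha_i+\zeta_Q^2/\alpha_i$, we get
$$\zeta(g_i)\le2\alpha_i4^i\|f\|_1+3\cdot2^{-i}\alpha_i^{-1}\sum_Q\zeta_Q^2.$$
Take $\alpha_i=\beta4^{-i}2^{(i-j)/2}/8$. The first terms sum to at most $\beta\|f\|_1$. The second terms do not involve $f$, and their sum has expectation $O(N2^j/\beta)$. $\blacksquare$

For a class $\mathcal G\subset\mathrm{Lip}$ of functions bounded by 2, define $w_{\mathcal G}$ like $w$, with $\mathcal G$ in place of $\mathrm{Lip}_0$. For a square $Q=z_Q+h\Omega\subset\Omega$, let $\mathcal G_Q$ consist of the functions equal to $h\,g((z-z_Q)/h)$ on $Q$, with $g\in\mathcal G$, and to zero elsewhere. Put $\Lambda_Q(\mathcal G)=\sup_{f\in\mathcal G_Q}\xi_N(f)$.

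**Lemma 5.** If $x=Nh^2\ge1$, then
$$\mathbb E\big|\Lambda_Q(\mathcal G)-|Q|\sqrt N\,w_{\mathcal G}(x)\big|\lesssim|Q|\sqrt N.$$

*Proof.* Add or delete points until $Q$ contains exactly $\lfloor x\rfloor$ uniform points of each sign. This involves $O(\sqrt x)$ points in expectation, and each changes the supremum by at most $2h$. The new supremum has mean $h\sqrt x\,w_{\mathcal G}(x)$. By the Efron–Stein inequality, its variance is $O(h^2x)$. Finally, $h\sqrt x=|Q|\sqrt N$. $\blacksquare$

Summing over the dyadic squares of level $j$ gives, for $4^j\le N$,
$$\mathbb E\sup_{f\in\mathrm{Lip}_0}\xi_N(f-f_j)\le\sqrt N\,\big(w(N4^{-j})+O(1)\big).\tag{2}$$

Let $\mathrm{Lip}_{\mathbb T}\subset\mathrm{Lip}$ be the set of functions that are 1-Lipschitz for the torus metric.

**Lemma 6.** For $0<\delta<1$ and $1\le x\le N$,
$$\mathbb E\sup\big\{\xi_N(f):f\in\mathrm{Lip}_{\mathbb T},\ \|f\|_\infty\le\delta\sqrt{x/N}\big\}\ge\sqrt N\,\big((1-\delta)w(x)-O_\delta(1)\big).$$

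*Proof.* Let $\varepsilon$ be a sufficiently small absolute multiple of $\delta$. For $|v|\le1$, put
$$\mathcal G_v=\{f\in\mathrm{Lip}:|f(z)-v\cdot z|\le\varepsilon\text{ for all }z\}.$$
We have $\mathcal G_{-v}=-\mathcal G_v$ and $\frac12(\mathcal G_v+\mathcal G_{-v})\subset\mathcal G_0$. Since $\xi_N$ and $-\xi_N$ have the same law, it follows that $w_{\mathcal G_v}\le w_{\mathcal G_0}$.

*Step 1: most squares are flat.* Fix a finite $\varepsilon/4$-net $V$ of the unit disc. Call a dyadic square $Q$ *flat* for $f$ if, on $Q$, the function $f$ differs by a constant from a member of $(\mathcal G_v)_Q$ for some $v\in V$.

There are $j_0$ and $\theta>0$, depending only on $\varepsilon$, such that $\Omega$ is flat for every $f\in\mathrm{Lip}$ with $\|(\nabla f)_{j_0}-(\nabla f)_0\|_2^2<\theta$. Otherwise, take counterexamples with $j_0\to\infty$ and $\theta\to0$, normalized by $f(0)=0$. A subsequence converges uniformly. The dyadic averages of the gradient are boundary integrals, so they converge too. The limit is therefore affine, and $\Omega$ is eventually flat, a contradiction.

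Let $b_j(f)$ be the total area of the non-flat squares of level $j$. Rescaling and orthogonality of martingale differences give
$$\theta\sum_jb_j(f)\le\sum_j\|(\nabla f)_{j+j_0}-(\nabla f)_j\|_2^2\le j_0.$$
Choose an integer $K\ge\max\{1,j_0/\theta\}/\varepsilon$. Then $2^{-K}\le\varepsilon$, and for every $f\in\mathrm{Lip}$ the average of $b_j(f)$ over $K\le j<2K$ is at most $\varepsilon$.

*Step 2: functions of small amplitude are nearly optimal.* We may assume $x\ge16^K$, since otherwise the $O_\delta(1)$ term makes the lemma trivial. Put $N'=\lfloor x\rfloor$ and $y_j=N'4^{-j}$ for $K\le j<2K$.

Given $f\in\mathrm{Lip}_0$, subtract a constant of size $O(1)$ on each square of level $j$. This can be done so that the remainder lies in some $(\mathcal G_v)_Q$, $v\in V$, on flat squares, and in $(\mathrm{Lip}_0)_Q$ on the others. By Lemma 5,
$$\xi_{N'}(f)\le\sqrt{N'}\,\big(w_{\mathcal G_0}(y_j)+b_j(f)\,w(y_j)\big)+R_j.$$
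Here $R_j$ is the sum of the absolute deviations in Lemma 5, over all squares and all $|V|+1$ classes, plus $O(\sum_Q|\xi_{N'}(\mathbf 1_Q)|)$. It does not depend on $f$, and $\mathbb ER_j=O_\varepsilon(\sqrt{N'})$.

Average over $j$, maximize over $f$ and take expectations. Since $w(y_j)\lesssim w(x)$ by (1), some $y=y_j$ satisfies
$$w_{\mathcal G_0}(y)\ge(1-O(\varepsilon))\,w(x)-O_\varepsilon(1).\tag{3}$$

*Step 3: gluing.* Let $h=\sqrt{y/N}$, so that $h\le\varepsilon\sqrt{x/N}\le\varepsilon$. Pack $\Omega$ with tiles of side $(1+2\varepsilon)h$, and place a square of side $h$ at the center of each. These squares have total area $1-O(\varepsilon)$.

On each square $Q$, take a function attaining $\Lambda_Q(\mathcal G_0)$. These functions are bounded by $\varepsilon h$, and the squares are at least $2\varepsilon h$ apart on the torus. They therefore extend to a single $f\in\mathrm{Lip}_{\mathbb T}$ with $\|f\|_\infty\le\varepsilon h$, which depends only on the points inside the squares.

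Given those points, the remaining points are uniform outside the squares. The absolute value of their conditional mean contribution is at most $\varepsilon h$ times the difference between their numbers of each sign. This has expectation $O(\sqrt N)$. Hence, by Lemma 5,
$$\mathbb E\,\xi_N(f)\ge\sqrt N\,\big((1-O(\varepsilon))\,w_{\mathcal G_0}(y)-O(1)\big),$$
and (3) completes the proof. $\blacksquare$

### Proof of Theorem 1

Give inputs the weight $\tilde c=c$ and outputs the weight $\tilde c=-c$. The price of $(I,J)$ differs from $\tilde c(S(I,J))$ by a constant, so $S_0=S(I_0,J_0)$ is a minimum-weight base of $\mathcal M$. The distance of $S(I,J)$ from $S_0$ is the quantity maximized in the definition of $t$. Write $\xi(f)=f(I_0)-f(J_0)$, which has the law of $\xi_d$. We may assume $\delta\le1/6$.

*Lower bound.* If $t\ge d$, then $s=1$ and there is nothing to prove. Suppose $t<d$.

An admissible pair at distance $\tau$ has price at least
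$$c^*+\sqrt d\,\Big(\frac\tau{t+1}-1\Big).$$
This is clear for $\tau\le t$. For larger $\tau$, apply Lemma 1 until the distance is $t+1$. At that distance the excess is greater than $\sqrt d$, by the definition of $t$.

For $f\in\mathrm{Lip}$, the same pair satisfies $W(I,J)\ge\xi(f)-2\tau\|f\|_\infty$. If $\|f\|_\infty\le\sqrt d/(2(t+1))$, the terms in $\tau$ cancel when we add the two bounds, and so
$$\mathrm{OPT}-c^*\ge\xi(f)-\sqrt d.$$
The definition of $s$ gives $(t+1)\sqrt{s/d}\le2\sqrt{2d}$. Thus the last inequality holds for every $f\in\mathrm{Lip}$ with $\|f\|_\infty\le\delta\sqrt{s/d}$. Lemma 6, with $N=d$ and $x=s$, gives the lower bound.

*Upper bound.* Choose $j\ge0$ with $x=d4^{-j}\in[s,4s)$. We claim that
$$\mathbb E\,\mathrm{OPT}-c^*\le\sqrt d\,(w(x)+O(1)).\tag{4}$$
For $j=0$, use the two-step design. For $j\ge1$, put $\bar t=\min\{t,d\}$. Then $s\ge d^2/\bar t^{\,2}$, so $2^j\le\bar t/\sqrt d$.

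We first construct a large matroid of cheap bases. By Lemma 1, there is a base $S_1$ at distance $\bar t$ with excess at most $\sqrt d$. Set $\lambda=2\sqrt d/\bar t$ and
$$c'(e)=\lambda\lfloor\tilde c(e)/\lambda+\theta\rfloor.$$
For uniform $\theta\in[0,1)$, the mean of $c'$ is $\tilde c$. We may therefore fix $\theta$ with $c'(S_1)-c'(S_0)\le\lambda\bar t/2$.

By M2, $S_0$ is $c'$-minimum. Starting from $S_1$, apply Lemma 1 to $c'$ while the excess is positive. Each step reduces the excess by at least $\lambda$. We reach a $c'$-minimum base $S_2$ at distance $r\in[\bar t/2,\bar t]$.

Let $\mathcal N$ consist of the $c'$-minimum bases $S$ with $S_0\cap S_2\subset S\subset S_0\cup S_2$. By M2 it is a matroid. Its restriction to $S_0\triangle S_2$ has rank $r$ and two disjoint bases. The values of $\tilde c-c'$ lie in an interval of length $\lambda$, so every base of $\mathcal N$ has excess price at most $\lambda r\le2\sqrt d$.

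Proposition 2 and Lemma 3 now give
$$\mathrm{OPT}-c^*\le2\sqrt d+R+\sup_{f\in\mathrm{Lip}_0}\Big[\xi(f)-f(S_0\setminus S_2)-\tfrac r{10}\|f\|_1\Big],$$
with $\mathbb ER\lesssim\sqrt r$. Split the bracket into three terms and bound their expected suprema separately.

- The term $\xi(f-f_j)$ contributes at most $\sqrt d\,(w(x)+O(1))$, by (2).
- The term $\xi(f_j)-\frac r{20}\|f\|_1$ contributes $O(d2^j/r)=O(\sqrt d)$, by Lemma 4.
- The term $-f(S_0\setminus S_2)-\frac r{20}\|f\|_1$ contributes $O(\sqrt r)$. To see this, replace $f$ by $f_i$ with $2^i\asymp\sqrt r$, at a cost $O(r2^{-i})$, and apply Lemma 4.

Since $r\le d$, this proves (4).

It remains to replace $x$ by $s$. Inequality (2) with $N=4s$ and $j=1$, together with $\mathbb E\sup_f\xi_{4s}(f_1)\lesssim\sqrt s$, gives $w(4s)\le w(s)+O(1)$. Lemma 6 with $N=4s$ gives $(1-\delta)w(x)\le w(4s)+O_\delta(1)$. Substitute these in (4) and rename $\delta$. $\blacksquare$

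### Proof of Corollary 1

The expected matching length on the torus is at most $\sqrt N\,w(N)$. By duality and Lemma 6 with $x=N$, it is at least $\sqrt N\,((1-\delta)w(N)-O_\delta(1))$. Hence [6] gives $w(N)\sim\kappa\sqrt{\log N}$. Now apply Theorem 1, using $s\le d$ and $\mathbb E\,\mathrm{TS}-c^*=\sqrt d\,w(d)$. $\blacksquare$

### Proof of Theorem 2

*Lower bound.* Every feasible design has at least $d$ links. For $r=\sqrt{d/(2\pi pm)}$, the expected number of input-output pairs within distance $r$ is at most $d/2$. The expected cable length is therefore at least $rd/2$.

*Reduction of the upper bound.* Keep only $k$ disjoint bases of the input matroid and $\ell$ disjoint bases of the output matroid in Proposition 1. Every pair of bases has price $c^*$.

For a given $f$, let $a_1\le\dots\le a_d$ be its values on a minimum input base, and let $b_1\le\dots\le b_d$ be its values on a maximum output base. Apply Proposition 2 to the direct sum of the input matroid and the dual of the output matroid. This gives
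$$\mathrm{OPT}-c^*\le\max_f\sum_i(a_i-b_i).$$

For the dyadic grid with $N$ cells, let $E_i(N)$ be the following event: for some set $T$ of cells, the inputs in $T$ have rank less than $i$, and the outputs outside $T$ have rank at most $d-i$.

If $a_i-b_i>\sqrt{2/N}$, then $E_i(N)$ holds. Indeed, let $T$ consist of the cells containing an output with $f\le b_i$. Inputs in $T$ have $f<a_i$, and outputs outside $T$ have $f>b_i$. It follows that
$$\mathbb E\,\mathrm{OPT}-c^*\lesssim\sum_{i=1}^d\ \sum_{N=4,16,\dots}N^{-1/2}\,\mathbb P(E_i(N)).\tag{5}$$

Exchanging inputs and outputs replaces $i$ by $d+1-i$, so it suffices to treat $i\le(d+1)/2$. For such $i$, the span of a set of inputs of rank less than $i$ misses at least $kd/2$ inputs. We shall prove
$$\mathbb P(E_i(N))\lesssim\frac N{k\ell i}+\frac d{\ell i},\tag{6}$$
$$\mathbb P(E_i(N))\lesssim\Big(\frac N{ki}\Big)^2.\tag{7}$$

With $u_i=\min\{1,d/(\ell i)\}$, these bounds give
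$$\mathbb P(E_i(N))\lesssim\min\Big\{1,\frac N{k\ell i}\Big\}+\min\Big\{u_i,\Big(\frac N{ki}\Big)^2\Big\}.$$
The inner sum in (5) is then $O\big((k\ell i)^{-1/2}+u_i^{3/4}(ki)^{-1/2}\big)$. Summing over $i$ gives $O(\sqrt{d/(k\ell)})$, as required.

*Proof of (6).* Condition on the input positions. Let $\sigma$ be the least area of a set of cells containing at least $kd/2$ inputs.

For each word of length $d$ over the alphabet $\{\text{in},\text{out}\}$, run the following process. Maintain a flat $G_u$ of inputs and a flat $G_y$ of outputs, both initially empty, and scan the outputs in a fixed order.

- Skip an output that lies in $G_y$. Otherwise, reveal its position and call this a *trial*.
- The trial is a *hit* if its cell contains an input outside $G_u$.
- At a hit, read the next letter. Accordingly, add the first such input to $G_u$ or the output to $G_y$, and take the span.
- Abort if $G_u$ reaches rank $i$ or $G_y$ exceeds rank $d-i$.

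Until the process aborts, each trial is a hit with conditional probability at least $\sigma$.

Suppose $T$ witnesses $E_i(N)$. Choose the letter "in" exactly when the cell of the hit belongs to $T$. Then $G_u$ stays within the span of the inputs in $T$, and $G_y$ stays within the span of the outputs outside $T$. This run never aborts, and it has at least $\ell i$ trials and fewer than $d$ hits.

By a union bound over words, the conditional probability of $E_i(N)$ is at most
$$\min\big\{1,\ 2^d\,\mathbb P(\mathrm{Bin}(\ell i,\sigma)<d)\big\}\le\min\{1,4^de^{-\ell i\sigma/2}\}\lesssim\frac d{\ell i\sigma}.$$
If cell $Q$ contains $n_Q$ inputs, the Cauchy–Schwarz inequality gives $(kd/2)^2\le\sigma N\sum_Qn_Q^2$. Hence $\mathbb E\sigma^{-1}\le4(1+N/(kd))$, and (6) follows.

*Proof of (7).* Put $\lambda=ki/N$. It suffices to prove a bound that decays exponentially in $\lambda$, for $\lambda$ above a large absolute constant.

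**Case $k<5000$.** Here $i\gtrsim\lambda$, so $d\ge2$ and $i/d\le2/3$. Put $x=0.9\,i/d$ if $k\ge2$. Otherwise $\ell\ge2$, and we put $x=1.1\,i/d$. Fix $T$ and apply Lemma 2.

- If $|T|\ge x$, the rank of the inputs in $T$ dominates $\mathrm{Bin}(d,1.1\,i/d)$.
- If $|T|<x$, the corank of the outputs outside $T$ is dominated by $\mathrm{Bin}(d,0.9\,i/d)$.

So each $T$ is a witness with probability at most $e^{-\eta i}$, for an absolute $\eta>0$. There are $2^N$ choices of $T$, and $N\le5000\,i/\lambda$. For large $\lambda$ the total is at most $e^{-\eta i/2}$, which suffices because $i\gtrsim\lambda$.

**Case $k\ge5000$.** Use only one output base. On $E_i(N)$, some $i$ of its $d$ elements lie in $T$. Put $L=kd/N=\lambda d/i$ and $\nu=\lceil16i/L\rceil$.

First suppose that these $i$ outputs occupy at least $\nu$ cells. Then some $\nu$ outputs of the base lie in distinct cells whose inputs together have rank less than $i$. For a fixed set of $\nu$ cells, scan the inputs. Test whether an input lies in those cells whenever it is outside the span of the previous successes. A final rank below $i$ requires at least $kd/2$ tests with fewer than $i$ successes, which has probability at most $2^ie^{-\nu L/4}$. Since $ed/\nu\le L^2$ and $i\le\nu L/16$, the total probability is at most
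$$L^{2\nu}\,2^ie^{-\nu L/4}\le e^{-\nu L/8}\le e^{-\lambda/8}.$$

Otherwise the $i$ outputs occupy at most $\nu'=\nu-1$ cells. Then
$$1\le\nu'<\frac{16i^2}{\lambda d},$$
so $i\ge\lambda/16$ and $\nu'\le i/2$. Some $i-\nu'$ outputs lie in the cells of $\nu'$ others. Using $\binom d{\nu'}\le e^{2\sqrt{\nu'd}}$ and $\nu'/N\le16i/(kd)$, we bound the probability of this by
$$\binom d{\nu'}\binom d{i-\nu'}\Big(\frac{\nu'}N\Big)^{i-\nu'}\le e^{8i/\sqrt\lambda}\Big(\frac{32e}k\Big)^{i/2}\le e^{-i}\le e^{-\lambda/16}.$$
This proves (7). The statement about $\rho$ follows from (1). $\blacksquare$
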